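# Optimal Step-size Schedules for Random-Walk Metropolis on Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk Metropolis (RWM) with a fixed step size converges only polynomially fast when the target has polynomial tails. Similar lower bounds hold for other samplers driven by Gaussian noise. We show that a predetermined step-size schedule removes this barrier for RWM. The schedule doubles the step size at regular intervals and restarts periodically. Under a weighted Poincaré inequality and a smoothness condition, it reaches accuracy $\varepsilon$ after $\mathcal O(\log^2(1/\varepsilon))$ evaluations of the density. For the $d$-dimensional Student distribution with any fixed degrees of freedom $\nu>0$, the cost is $\mathcal O(d^2\log^2(d/\varepsilon))$. We also prove that $\Omega(d^2\log^2(1/\varepsilon))$ iterations are necessary for every predetermined schedule and for every fixed symmetric proposal, however heavy its tails. This determines the optimal complexity of RWM on these targets in both the dimension and the accuracy.

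## 1 Introduction

Random-walk Metropolis [19] is the basic method for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ when only values of $f$ are available. Given step sizes $\sigma_t$, its iterates are

$$
y^t=x^{t-1}+\sigma_t\xi_t,\qquad 
x^{t}=\begin{cases}y^t&\text{with probability }\min\{1,e^{f(x^{t-1})-f(y^t)}\},\\ x^{t-1}&\text{otherwise,}\end{cases}\tag{1}
$$

where the $\xi_t\sim\mathcal N(0,I_d)$ are independent. When $f$ is smooth and strongly convex, a fixed step size gives geometric convergence [1]. The heavy-tailed targets of Bayesian and robust statistics behave differently. The standard benchmark is the Student, or generalized Cauchy, density

$$
\pi_\nu(x)\propto(1+\|x\|^2)^{-(d+\nu)/2},\qquad \nu>0. \tag{2}
$$

**Polynomial behavior of RWM.** The potential of $\pi_\nu$ flattens at infinity. A walk with a fixed step size needs about $r^2$ iterations to reach radius $r$, and the mass beyond that radius is of order $r^{-\nu}$. RWM is therefore not geometrically ergodic [18, 14], and its error after $T$ iterations decays with exponent $\nu/2$. Jarner and Roberts [13] showed that heavier-tailed proposals give polynomial rates of arbitrarily high order. Andrieu et al. [2] obtained explicit polynomial bounds. Kamatani [16] showed that, as $d\to\infty$, the cost of RWM on such targets grows essentially like $d^2$. To our knowledge, the best rate that a random walk can achieve has not been determined.

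The same barrier appears in the complexity theory of sampling. Langevin Monte Carlo is slow on $\pi_\nu$ [20]. He et al. [10] proved that the Gaussian proximal sampler, at its standard step size, needs $\tilde\Omega(d^{3/2}\varepsilon^{-2/\nu})$ iterations to reach total variation error $\varepsilon$. They asked for *high-accuracy* heavy-tailed samplers, whose cost is polylogarithmic in $1/\varepsilon$, and constructed one from a stable oracle. Its implementable version has high accuracy for $\nu\ge1$, but needs $\mathrm{poly}(1/\varepsilon)$ iterations for $\nu<1$. Other approaches obtain geometric ergodicity by leaving the class of random walks, through a change of variables [15] or a position-dependent proposal [17].

**Sweeping random-walk Metropolis (SRWM).** Let $B\ge\sqrt d$ be the smoothness constant of Assumption (W.1) below. For $\pi_\nu$ it equals $d+\nu$. Set

$$
\eta_k=\frac{2^k}{8B},\qquad m=\lceil B^2\rceil. \tag{3}
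$$

A *sweep of length $K$* performs $m$ iterations of (1) with each of the step sizes $\eta_0,\eta_1,\dots,\eta_K$, in this order. SRWM performs sweeps of lengths $1,2,3,\dots$. The schedule is deterministic and depends only on $B$.

Exponentially increasing step sizes have been analyzed for gradient descent on flat losses [11], and with restarts in [6]. Randomized step sizes for Metropolis algorithms are studied in [8, 21].

**Contribution.** We prove three groups of results.

**1. High accuracy with Gaussian proposals:** Under a weighted Poincaré inequality, each sweep contracts the $\chi^2$-divergence by a factor independent of its length, up to an error given by the tail mass that the sweep does not reach. Hence $\mathcal O(\log^2(1/\varepsilon))$ iterations suffice.

**2. Matching lower bounds:** On $\pi_\nu$, every predetermined schedule has worst-case error at least $c\exp(-C\sqrt T/d)$ over warm starts. The same holds for every fixed symmetric proposal. For $\varepsilon\le c/d$, the optimal complexity is thus $\Theta(d^2\log^2(1/\varepsilon))$, with constants depending only on $\nu$.

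**3. Examples of heavy-tailed targets:** The upper bound covers $\pi_\nu$ for every $\nu>0$, including the range $\nu<1$. It also covers nonsmooth densities $V^{-(d+\nu)}$ with $V$ convex, at a cost polynomial in $d$ and $\log(1/\varepsilon)$.

**Organization.** Section 2 gives the upper bounds and examples, Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the appendices.

**Notation.** We write $\|x\|$ for the Euclidean norm, and $\|u\|_\pi$ and $\langle u,v\rangle_\pi$ for the norm and inner product of $L^2(\pi)$. Variances and covariances are taken under $\pi$. The law of $x^t$ is $\mu_t$. A law $\mu$ is *$M$-warm* if $d\mu/d\pi\le M$. We set $\chi^2(\mu\|\pi)=\|d\mu/d\pi-1\|_\pi^2$, so that $4\,\mathrm{TV}^2\le\chi^2$. The density of $\mathcal N(0,\sigma^2I_d)$ is $\phi_\sigma$. The kernel of (1) with step size $\sigma$ is $P_\sigma$. It is reversible, with Dirichlet form

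$$
\mathcal E_\sigma(u,v)=\langle u,(I-P_\sigma)v\rangle_\pi=\tfrac12\iint(u(y)-u(x))(v(y)-v(x))\,\pi(dx)P_\sigma(x,dy).
$$

We abbreviate $\mathcal E_\sigma(u)=\mathcal E_\sigma(u,u)$ and $\mathrm{clip}(a)=\min\{1,\max\{a,0\}\}$.

## 2 Convergence Rate for the SRWM Algorithm

The assumptions involve a *scale function* $w:\mathbb R^d\to[1,\infty)$ that is convex and $1$-Lipschitz, such as $w(x)=\sqrt{1+\|x\|^2}$. The algorithm never evaluates $w$.

**(W.1) (Scaled Smoothness)** The function $f$ is locally Lipschitz. There is $B\ge\sqrt d$ such that $\|\nabla f\|\le B/w$ almost everywhere and

$$
f(x+z)+f(x-z)-2f(x)\le1+\frac{B^2\|z\|^2}{d\,w(x)^2}\qquad\text{whenever }\|z\|\le w(x)/2.
$$

**(W.2) (Weighted Poincaré Inequality)** There is $\Lambda\ge1$ such that every bounded, locally Lipschitz function $v$ satisfies

$$
\operatorname{Var}(v)\le\Lambda\int w^2\|\nabla v\|^2\,d\pi .
$$

Assumption (W.1) says that a step size of order $w(x)/B$ is accepted with constant probability at $x$. Its second condition holds if $\lambda_{\max}(\nabla^2f)\le B^2/(4dw^2)$. It also holds for nonsmooth $f$ with $\|\nabla f\|\le B/(2\sqrt d\,w)$. Assumption (W.2) is the usual replacement for the Poincaré inequality under heavy tails [4]. We assume neither symmetry nor any finite integer moment.

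### 2.1 General targets

**Theorem 1.** *Assume (W.1) and (W.2). Let $\mu$ be $M$-warm, and let $\mu'$ be the law after one sweep of length $K\ge1$ started from $\mu$. Then $\mu'$ is $M$-warm and*

$$
\chi^2(\mu'\|\pi)\le\Big(1-\frac{c_0}{\Lambda}\Big)\chi^2(\mu\|\pi)+M^2\,\pi(w>2^K),
$$

*where $c_0\in(0,1)$ is a universal constant.*

The proof is in Appendix A.1. Iterating this bound gives the following guarantees, proved in Appendix B.1.

**Corollary 1.** *Assume (W.1) and (W.2). Let $R$ be a median of $w$ under $\pi$, and let $\varepsilon\in(0,1)$. There is a universal constant $C$ such that the following hold.*

*(a) From an $M$-warm start, SRWM satisfies $\chi^2(\mu_T\|\pi)\le\varepsilon$ for all*

$$
T\ge CB^2\big(\log R+\Lambda\log(2M/\varepsilon)\big)^2 .
$$

*(b) Suppose that $K\ge1$ satisfies $M^2\pi(w>2^K)\le c_0\varepsilon/(2\Lambda)$. Then repeated sweeps of length $K$ reach the same accuracy within $CB^2\Lambda K\log(2M/\varepsilon)$ iterations.*

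*(c) From any point $x^0$, SRWM satisfies $\mathrm{TV}(\mu_T,\pi)\le\varepsilon$ under the condition in (a), with $M=(8B)^d\max\{1,1/\pi(x^0)\}$.*

**On the length of the sweep:** The step size $\eta_k$ is guaranteed to be useful only on the shell where $w\asymp2^k$. Each shell is thus treated at a different time, and the density changes in between. A direct triangle inequality across the sweep would lose a factor of $K$. The proof avoids this loss through a localized energy estimate, which is what gives the optimal power of $\log(1/\varepsilon)$.

**Time-homogeneous chains:** The step sizes can also be drawn at random. The result is an ordinary RWM chain with one fixed symmetric proposal.

**Proposition 1.** *Assume (W.1) and (W.2), and let $\mu_0$ be $M$-warm. Let the $\sigma_t$ be i.i.d. with $\mathbb P(\sigma_t=\eta_k)\ge p>0$ for $0\le k\le K$. Then, for universal constants $c,C>0$,*

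$$
\chi^2(\mu_T\|\pi)\le M\exp\Big(-\frac{c\,p\,T}{\Lambda B^2}\Big)+C\Lambda M^2\pi(w>2^K).
$$

The proof is in Appendix B.2.

### 2.2 Examples

Here $C_\nu$ denotes a constant that depends only on $\nu$. Both corollaries are proved in Appendix C.

**Corollary 2.** *Let $\pi=\pi_\nu$ with $\nu>0$ and $d\ge1$, and take $B=d+\nu$. From an $M$-warm start, SRWM satisfies $\chi^2(\mu_T\|\pi_\nu)\le\varepsilon$ for all*

$$
T\ge C_\nu\,d^2\log^2(2dM/\varepsilon).
$$

*The same holds for the chain of Proposition 1, with $p=1/(K+1)$ and a suitable $K$. The initialization $\mathcal N(0,I_d)$ is $C_\nu\sqrt d$-warm.*

**Comparing to the stable proximal sampler:** From the same Gaussian initialization, the implementable sampler in [10, Corollary 3.3] has an iteration bound that grows like $\varepsilon^{1-1/\nu}$ when $\nu<1$. For $\nu\ge1$ its bound is $\mathcal O(C_{\rm FPI}\,d^{1/2}(d+\nu)^4\log(d/\varepsilon))$, where $C_{\rm FPI}$ is a fractional Poincaré constant. Each of its iterations runs a rejection sampler. Corollary 2 improves the first bound from polynomial to polylogarithmic. Compared with the second, it has one more logarithm and a lower power of $d$. Each iteration of SRWM evaluates $f$ once.

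**Corollary 3.** *Let $\pi\propto V^{-(d+\nu)}$, where $V$ is convex and $1$-Lipschitz, $V(0)=1$, and $V(x)\ge\max\{1,\|x\|/\kappa\}$ for some $\kappa\ge1$. Take $B=(d+\nu)\sqrt d$. From an $M$-warm start, sweeps of a suitable fixed length reach $\chi^2$-divergence $\varepsilon$ within $C_\nu\kappa^2d^5\log^2(2\kappa dM/\varepsilon)$ iterations.*

Earlier bounds for Metropolis walks on such densities [5] are polynomial in the diameter of a truncated support, and hence in $1/\varepsilon$.

## 3 Lower Bounds for Random-Walk Metropolis

In this section $\pi=\pi_\nu$ and $d\ge1$ is arbitrary. The constants $c,C>0$ depend only on $\nu$.

### 3.1 Arbitrary step-size schedules

**Theorem 2.** *Let $\sigma_1,\dots,\sigma_T\ge0$ be deterministic, or random and independent of all other randomness in (1). Start either from the mode $x^0=0$ or from $\pi_\nu$ conditioned on $\{1+\|x\|^2\le e^2d\}$, which is $C$-warm. Then*

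$$
\mathrm{TV}(\mu_T,\pi_\nu)\ge c\exp\big(-C\sqrt T/d\big).
$$

The proof is in Appendix A.2.

**On the class of schedules:** The schedule may depend on $T$, $d$ and $\nu$. Since random step sizes are allowed, the theorem covers every sequence of Gaussian scale mixtures. This includes Student, Cauchy and isotropic stable proposals with time-varying parameters.

**On the proof:** A test function with small Dirichlet forms does not by itself give an exponential lower bound for a product of non-commuting kernels. We show that Gaussian RWM on $\pi_\nu$ is stochastically monotone in the radius. On the cone of monotone functions, we then bound the progress of each iteration separately. The proof ends with a pigeonhole argument over scales, which has an analogue in the $\log^2$ lower bound for blind search [7].

### 3.2 Arbitrary symmetric proposals

**Theorem 3.** *Replace the increments $\sigma_t\xi_t$ in (1) by i.i.d. draws from any distribution $Q$ that is symmetric about the origin. For every $T$ there is a $2$-warm start such that*

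$$
\mathrm{TV}(\mu_T,\pi_\nu)\ge c\exp\big(-C\sqrt T/d\big).
$$

The proof is in Appendix A.3. The proposal need not be isotropic, and it need not have a density or any moments.

**Optimality:** For $\varepsilon$ below a constant depending on $\nu$, both theorems force $T=\Omega(d^2\log^2(1/\varepsilon))$. If also $\varepsilon\le1/d$, Corollary 2 attains this order in both classes of algorithms from constant-warm starts. By Corollary 1(c), SRWM attains it from the mode once $\varepsilon\le(2d)^{-d}$.

## 4 Conclusion

A deterministic step-size schedule makes Gaussian RWM a high-accuracy sampler for heavy-tailed targets. On Student distributions its complexity is optimal among predetermined schedules and among fixed symmetric proposals.

Three limitations remain. We have not determined the sharp dependence on $\nu$. The lower bounds do not cover state-dependent proposals, or time-varying proposals that are not Gaussian scale mixtures. Finally, (W.1) requires the potential to flatten in all directions at once, so products of heavy-tailed laws fall outside the theory.

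# Supplement

Appendix A proves the three theorems. Appendix B proves Corollary 1 and Proposition 1, and Appendix C treats the examples.

## A Proofs of Key Results

### A.1 Proof of Theorem 1

In this subsection $C$ denotes universal constants. We use a decomposition over scales, in the spirit of multilevel subspace correction [22]. Write $P_k=P_{\eta_k}$ and $\mathcal E_k=\mathcal E_{\eta_k}$, and set

$$
\tau=M^2\pi(w>2^K).
$$

Partition $\mathbb R^d$ into the shells $A_0=\{1\le w\le2\}$ and $A_j=\{2^j<w\le2^{j+1}\}$ for $j\ge1$. With $\zeta_{-1}=1$, define for $k\ge0$

$$
\zeta_k=\mathrm{clip}(\log_2w-k),\qquad \theta_k=\zeta_{k-1}-\zeta_k,\qquad \omega_k=\sum_{j\ge0}2^{-|j-k|}\mathbf 1_{A_j}.
$$

The $\theta_k$ form a partition of unity, and only $\theta_j$ and $\theta_{j+1}$ can be nonzero on $A_j$. Moreover $w\|\nabla\theta_k\|\le2$, $\theta_k\le2\omega_k$, and $\omega_k\le1$.

We need four lemmas. The positivity in the first is standard [3].

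**Lemma 1.** *The spectrum of $P=P_\sigma$ on $L^2(\pi)$ lies in $[0,1]$. For $u\in L^2(\pi)$ and $D=\|u\|_\pi^2-\|P^mu\|_\pi^2$,*

$$
\mathcal E_\sigma(u)\le\|u\|_\pi^2-\|Pu\|_\pi^2,\qquad m\,\mathcal E_\sigma(P^mu)\le D,\qquad \max_{0\le i\le m}\|P^iu-u\|_\pi^2\le D .
$$

*Proof.* Rejections contribute a nonnegative term to $\langle u,Pu\rangle_\pi$. With $u_a=u\mathbf 1_{\{\pi>a\}}$, accepted moves contribute

$$
\iint u(x)u(y)\min\{\pi(x),\pi(y)\}\phi_\sigma(x-y)\,dx\,dy=\int_0^\infty\!\!\int u_a\,(\phi_\sigma*u_a)\,dx\,da .
$$

This is nonnegative because $\phi_\sigma$ has a positive Fourier transform. The three bounds follow from the spectral theorem and the inequalities $1-\lambda\le1-\lambda^2$, $m\lambda^{2m}(1-\lambda)\le1-\lambda^{2m}$ and $(1-\lambda^i)^2\le1-\lambda^{2m}$ on $[0,1]$. ∎

The second lemma controls a smoothed version of $u$ by the local energy

$$
\Gamma_\sigma u(x)=\int(u(y)-u(x))^2P_\sigma(x,dy),\qquad\text{for which}\quad\int\Gamma_\sigma u\,d\pi=2\mathcal E_\sigma(u).
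$$

For bounded $u$, put $Y=x+\sigma\xi$ and $b=(1+e^{f(Y)-f(x)})^{-1}$, and define

$$
S_\sigma u(x)=\frac{\mathbb E[b\,u(Y)]}{\mathbb E[b]} .
$$

As a ratio of integrals against $\phi_\sigma(y-x)\,dy$, this is a smooth function of $(x,f(x))$. It is therefore locally Lipschitz in $x$.

**Lemma 2.** *If $w(x)\ge4B\sigma$, then $P_\sigma$ accepts at $x$ with probability at least $1/8$. For almost every such $x$,*

$$
|S_\sigma u(x)-u(x)|^2+\sigma^2\|\nabla S_\sigma u(x)\|^2\le C\,\Gamma_\sigma u(x).
$$

*Proof.* We pair $\xi$ with $-\xi$, as in [1]. With probability at least $3/4$ we have $\|\xi\|\le2\sqrt d$. In that case $z=\sigma\xi$ satisfies $\|z\|\le w(x)/2$, and (W.1) gives

$$
\min_\pm f(x\pm z)-f(x)\le5/8 .
$$

For the minimizing sign, $b\ge1/3$. Hence $\mathbb Eb\ge\frac34\cdot\frac12\cdot\frac13=\frac18$.

The weight $b$ is at most the Metropolis acceptance probability, which proves the first claim. Since a weighted mean minimizes the weighted squared error, we also get

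$$
\mathbb E\big[b\,(u(Y)-S_\sigma u(x))^2\big]\le\mathbb E\big[b\,(u(Y)-u(x))^2\big]\le\Gamma_\sigma u(x). \tag{4}
$$

Jensen's inequality now gives $|S_\sigma u-u|^2\le8\Gamma_\sigma u$. Differentiating the integrals in $x$ yields

$$
\nabla S_\sigma u(x)=\frac1{\mathbb Eb}\,\mathbb E\Big[b\,\big(u(Y)-S_\sigma u(x)\big)\Big(\frac\xi\sigma+(1-b)\nabla f(x)\Big)\Big].
$$

Take the inner product with a unit vector $e$ and apply Cauchy–Schwarz. The gradient bound follows from (4), $\mathbb E\langle\xi,e\rangle^2=1$ and $\sigma\|\nabla f(x)\|\le1/4$. ∎

The third lemma applies (W.2) to a function assembled from different pieces on different shells.

**Lemma 3.** *Let $u_0,\dots,u_K$ be bounded by $M$ in absolute value. There is a constant $\bar v\in[-M,M]$ such that*

$$
\sum_{j<K}\int_{A_j}(u_j-\bar v)^2d\pi\le C\Lambda\Big(B^2\sum_{k\le K}\mathcal E_k(u_k)+\sum_{k<K}\|u_{k+1}-u_k\|_\pi^2+\tau\Big).
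$$

*Proof.* Let $v_k=S_{\eta_k}u_k$, $v=\sum_{k\le K}\theta_kv_k$ and $\bar v=\int v\,d\pi$. Write $G_k=\Gamma_{\eta_k}u_k$.

On $A_j$ we have $4B\eta_k\le w\le16B\eta_k$ for $k\in\{j,j+1\}$. For these $k$, as long as $k\le K$, Lemma 2 gives $|v_k-u_k|^2\le CG_k$ and $w^2\|\nabla v_k\|^2\le CB^2G_k$ on $A_j$.

For $j<K$, we have $v=v_j+\theta_{j+1}(v_{j+1}-v_j)$ on $A_j$. Therefore, almost everywhere on $A_j$,

$$
|v-u_j|^2+w^2\|\nabla v\|^2\le C\big(B^2G_j+B^2G_{j+1}+|u_{j+1}-u_j|^2\big).
$$

On $A_K$ we have $v=\theta_Kv_K$, so $w^2\|\nabla v\|^2\le C(B^2G_K+M^2)$. On later shells $v=0$.

Integrate these bounds and use (W.2) to control $\|v-\bar v\|_\pi^2$. The claim follows from $(u_j-\bar v)^2\le2(u_j-v)^2+2(v-\bar v)^2$. ∎

The last lemma limits how much one iteration at step size $\eta_k$ can reduce the energy outside the $k$-th shell.

**Lemma 4.** *For bounded $u$,*

$$
\int\zeta_k\big(u^2-(P_ku)^2\big)d\pi\le3\big(\|u\|_\pi^2-\|P_ku\|_\pi^2\big)+\frac{C}{B^2}\int\omega_ku^2\,d\pi .
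$$

*Proof.* The left side equals

$$
\int\zeta_k\big(P_k(u^2)-(P_ku)^2\big)d\pi+\mathcal E_k(\zeta_k,u^2).
$$

Since $P_k(u^2)\ge(P_ku)^2$ and $\zeta_k\le1$, the first term is at most $\|u\|_\pi^2-\|P_ku\|_\pi^2$. For the second, use reversibility and $u(x)^2-u(y)^2\le2u(x)(u(x)-u(y))$:

$$
\begin{aligned}
\mathcal E_k(\zeta_k,u^2)&=\iint(\zeta_k(x)-\zeta_k(y))_+\,\big(u(x)^2-u(y)^2\big)\,\pi(dx)P_k(x,dy)\\
&\le2\mathcal E_k(u)+\int u(x)^2\,\mathbb E\big(\zeta_k(x)-\zeta_k(x+\eta_k\xi)\big)_+^2\,\pi(dx).
\end{aligned}
$$

By Lemma 1, it remains to bound the last expectation by $CB^{-2}\omega_k(x)$. It vanishes for $x\in A_j$ with $j<k$, because $\zeta_k(x)=0$ there.

Since $w$ is convex and $1$-Lipschitz, $w(x+\eta_k\xi)\ge w(x)-\eta_k|N|$ for a standard normal variable $N$. As a function of $w$, the cutoff $\zeta_k$ is nondecreasing, $2^{1-k}$-Lipschitz, and constant above $2^{k+1}$. Thus

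$$
\big(\zeta_k(x)-\zeta_k(x+\eta_k\xi)\big)_+\le\frac{|N|}{4B}\,\mathbf 1\big\{|N|>8B(2^{-k}w(x)-2)\big\}.
$$

For $j\in\{k,k+1\}$ we drop the indicator. For $j\ge k+2$ the indicator forces $|N|>2^{j-k}$, and $\mathbb E[N^2;|N|>2^{j-k}]\le C2^{k-j}$. ∎

**Proof of the theorem.** By reversibility, each iteration maps the density $\rho$ relative to $\pi$ to $P_\sigma\rho$. In particular, warmness is preserved. Define

$$
g_0=\frac{d\mu}{d\pi}-1,\qquad g_{k+1}=P_k^mg_k,\qquad D_k=\|g_k\|_\pi^2-\|g_{k+1}\|_\pi^2,\qquad D=\sum_{k=0}^KD_k .
$$

Then $|g_k|\le M$ and $\chi^2(\mu'\|\pi)=\|g_0\|_\pi^2-D$. It suffices to prove

$$
\|g_0\|_\pi^2\le C\Lambda(D+\tau). \tag{5}
$$

Lemma 1 gives $B^2\mathcal E_k(g_{k+1})\le D_k$ and $\|g_{k+1}-g_k\|_\pi^2\le D_k$. Apply Lemma 3 with $u_k=g_{k+1}$, and put $h_k=g_k-\bar v$. We obtain

$$
H:=\sum_{j<K}\int_{A_j}h_{j+1}^2\,d\pi\le C\Lambda(D+\tau). \tag{6}
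$$

The $h_k$ obey the same recursion as the $g_k$, with the same decrements $D_k$, and $|h_k|\le2M$. Since $g_0$ has mean zero, $\|g_0\|_\pi\le\|h_0\|_\pi$.

Now track the energy ahead of the sweep, $e_k=\int\zeta_{k-1}h_k^2\,d\pi$. We have $e_0=\|h_0\|_\pi^2$, $e_{K+1}\le4\tau$, and

$$
e_k-e_{k+1}=\int\theta_kh_k^2\,d\pi+\int\zeta_k(h_k^2-h_{k+1}^2)\,d\pi .
$$

Sum Lemma 4 over $u=P_k^ih_k$ for $0\le i<m$. By Lemma 1, each such $u$ satisfies $\int\omega_ku^2d\pi\le2\int\omega_kh_k^2d\pi+2D_k$. Since $m\le2B^2$ and $\theta_k\le2\omega_k$,

$$
e_k-e_{k+1}\le CD_k+C\sum_{j\ge0}2^{-|j-k|}\int_{A_j}h_k^2\,d\pi . \tag{7}
$$

Sum (7) over $0\le k\le K$. The terms with $j\ge K$ contribute at most $C\tau$. For $j<K$, the triangle inequality and Cauchy–Schwarz give

$$
\int_{A_j}h_k^2\,d\pi\le2\int_{A_j}h_{j+1}^2\,d\pi+2(|j-k|+1)\sum_{i=\min\{j,k\}}^{\max\{j,k\}}D_i .
$$

A given index $i$ lies between $j$ and $k$ for at most $2(n+1)$ pairs with $|j-k|=n$. Since $\sum_n(n+1)^22^{-n}<\infty$, we conclude that

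$$
\|h_0\|_\pi^2\le C(H+D+\tau).
$$

Together with (6), this proves (5) and the theorem. ∎

### A.2 Proof of Theorem 2

In this subsection and the next, $\pi=\pi_\nu$, $B=d+\nu$ and $w(x)=\sqrt{1+\|x\|^2}$. Constants depend only on $\nu$. Call a function *increasing* if it is a bounded nondecreasing function of $\|x\|$. Any two increasing functions have nonnegative covariance.

**Lemma 5.** *The kernel $P_\sigma$ maps increasing functions to increasing functions. More precisely, let $u=\mathbf 1\{\|x\|>r_0\}$ with $r_0>0$, and let $q$ be the rejection probability at radius $r_0$. Then $P_\sigma u-qu$ is increasing.*

*Proof.* The first claim follows from the second by taking mixtures and limits. Let $F(r)=P_\sigma u(re_1)$, where $e_1$ is the first coordinate vector.

Inward moves are always accepted. For $r>r_0$ we therefore have $F(r)=\mathbb P(\|re_1+\sigma\xi\|>r_0)$, which is nondecreasing in $r$. At $r=r_0$ only outward moves can be rejected, so $F(r_0+)-F(r_0)=q$.

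For $r\le r_0$ we have $F(r)=J(r)/\pi(re_1)$, where

$$
J(r)=\int_{\|y\|>r_0}\phi_\sigma(y-re_1)\,\pi(y)\,dy .
$$

It remains to show that $(\log J)'(r)\ge-Br/(1+r^2)$, since the right side is the derivative of $\log\pi(re_1)$.

Let $Y$ have density proportional to the integrand of $J$. Direct differentiation gives $(\log J)'=(\mathbb EY_1-r)/\sigma^2$. This settles the case $\mathbb EY_1\ge r$.

Suppose that $\mathbb EY_1<r$. Integration by parts gives

$$
(\log J)'(r)=-B\,\mathbb E\frac{Y_1}{1+\|Y\|^2}+\frac1{J(r)}\int_{\|y\|=r_0}\frac{y_1}{r_0}\,\phi_\sigma(y-re_1)\,\pi(y)\,dS(y).
$$

The weight $\phi_\sigma(y-re_1)$ is at least as large at a point with $y_1>0$ as at its reflection in $\{y_1=0\}$. Hence the surface term is nonnegative, and $\mathbb E[Y_1\mid\|Y\|]\ge0$. Since $\|Y\|\ge r$,

$$
(\log J)'(r)\ge-\frac{B\,\mathbb EY_1}{1+r^2}\ge-\frac{Br}{1+r^2}.\qquad\text{∎}
$$

**The radial coordinate.** Let $\ell=\log(w/\sqrt d)$, so that $f=B\ell$ up to a constant. Under $\pi$, the variable $w^{-2}$ has law $\mathrm{Beta}(\nu/2,d/2)$. Therefore $\ell$ has density

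$$
\frac{2\,\Gamma(B/2)\,d^{-\nu/2}}{\Gamma(\nu/2)\Gamma(d/2)}\;e^{-\nu a}\Big(1-\frac{e^{-2a}}d\Big)^{d/2-1},\qquad a>-\tfrac12\log d .
$$

The prefactor lies in $[c,C]$. The last factor lies in $[c,C]$ for $a\ge1/2$, and it is at most $1$ everywhere when $d\ge2$. Consequently,

$$
\pi(\ell\le1)\ge c,\qquad c\,e^{-\nu a}\le\pi(\ell>a)\le Ce^{-\nu a}\quad(a\ge1), \tag{8}
$$

$$
\pi\big(a\le\ell\le a+1/B\big)\le\frac CB\,e^{-\nu a}\quad(a\in\mathbb R). \tag{9}
$$

In the remaining case $d=1$ and $a<1/2$, inequality (9) holds because its right side exceeds $1$ for large $C$.

For real $a$ and integers $k\ge1$, define

$$
I_a=\mathbf 1\{\ell>a\},\qquad\psi_k=\mathrm{clip}(\ell-k)=\int_k^{k+1}I_{a'}\,da' .
$$

We have $\operatorname{Cov}(I_a,I_{a'})=\pi(\ell>\max\{a,a'\})\,\pi(\ell\le\min\{a,a'\})$. So (8) gives

$$
\operatorname{Cov}(\psi_k,I_a)\ge c\,e^{-\nu\max\{k,a\}}\qquad(a\ge1). \tag{10}
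$$

The next lemma shows that a step size acts on only a few scales, and at rate $d^{-2}$.

**Lemma 6.** *Let $\mathcal E$ be the Dirichlet form of RWM with increment $\sigma\xi$, where $\xi$ is either standard Gaussian or uniform on the sphere of radius $\sqrt d$. Put $s=\log(B\sigma/\sqrt d)$ and $\gamma=1/(8+8\nu)$. For $k\ge1$ and $a\ge1$,*

$$
0\le\mathcal E(\psi_k,I_a)\le\frac C{d^2}\,e^{-\gamma\max\{|s-k|,\,|s-a|\}}\operatorname{Cov}(\psi_k,I_a).
$$

*Proof.* Fix $x$, and set

$$
\Delta=f(x+\sigma\xi)-f(x),\qquad\lambda=\frac{B\sigma}{w(x)}=e^{s-\ell(x)},\qquad N=\frac{\langle x,\xi\rangle}{w(x)} .
$$

Then $\mathbb EN^2\le1$, and

$$
e^{2\Delta}=(1+Z/B)^B,\qquad Z=2\lambda N+\lambda^2\|\xi\|^2/B .
$$

Since $B\ge1$, this implies

$$
1+Z\le e^{2\Delta}\le e^Z. \tag{11}
$$

Let $\alpha=4\gamma$. We claim that

$$
\mathbb E\big[\Delta_+e^{-\alpha\Delta}\big]\le Ce^{-\gamma|s-\ell(x)|}. \tag{12}
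$$

For $\lambda\le1$ this follows from $\mathbb E\Delta_+\le\mathbb E|Z|/2\le2\lambda$.

For $\lambda>1$, we use the small-ball bound $\mathbb P(\|\xi\|^2\le\delta d)\le\sqrt{e\delta}$, which holds for both laws of $\xi$. Outside an event of probability $C\lambda^{-1/4}$, we have $\|\xi\|^2\ge3B\lambda^{-1/2}$ and $|N|\le\lambda^{1/2}$. Then $Z\ge\lambda^{3/2}$, and (11) gives

$$
\Delta_+e^{-\alpha\Delta}\le Ce^{-\alpha\Delta/2}\le C\lambda^{-3\alpha/8}.
$$

On the exceptional event, $\Delta_+e^{-\alpha\Delta}\le C$. This proves (12).

Now let $X\sim\pi$ and $Y=X+\sigma\xi$. By reversibility,

$$
\mathcal E(\psi_k,I_a)=\mathbb E\big[\mathbf 1\{\ell(X)\le a<\ell(Y)\}\,e^{-\Delta}\,(\psi_k(Y)-\psi_k(X))\big].
$$

The integrand lies between $0$ and $\Delta_+e^{-\Delta}/B$. Put $a^*=\max\{a,k\}$. The integrand vanishes unless $\ell(X)\le\min\{a,k+1\}$ and $\ell(Y)\ge a^*$.

Split this event according to $j=\lfloor B(a^*-\ell(X))\rfloor\ge0$. On the $j$-th piece the following hold.

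- By (9), $X$ lies in a set of mass at most $CB^{-1}e^{-\nu a^*}e^{\nu j/B}$, and $\nu/B\le1-2\alpha$.
- We have $\Delta\ge j$, so $\Delta e^{-\Delta}\le e^{-(1-\alpha)j}\Delta_+e^{-\alpha\Delta}$.
- Both $|\ell(X)-k|$ and $|\ell(X)-a|$ are at most $j+2$.

Combining these facts with (12) gives

$$
\mathcal E(\psi_k,I_a)\le\frac C{B^2}\,e^{-\nu a^*}\,e^{-\gamma\max\{|s-k|,|s-a|\}}\sum_{j\ge0}e^{-(\alpha-\gamma)j}.
$$

The series converges, and (10) completes the proof. ∎

**Progress in one iteration.** We return to Gaussian increments, and claim that every increasing $u$ satisfies

$$
\operatorname{Cov}(\psi_k,P_\sigma u)\ge\exp\Big(-\frac C{d^2}e^{-\gamma|s-k|}\Big)\operatorname{Cov}(\psi_k,u). \tag{13}
$$

Almost everywhere, $u$ is a constant plus a nonnegative mixture of the $I_a$ with $a>-\frac12\log d$. So it suffices to take $u=I_a$. Define

$$
\varrho(a)=\frac{\mathcal E_\sigma(\psi_k,I_a)}{\operatorname{Cov}(\psi_k,I_a)}\ge0,\qquad\text{so that}\quad\operatorname{Cov}(\psi_k,P_\sigma I_a)=(1-\varrho(a))\operatorname{Cov}(\psi_k,I_a).
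$$

For $a\le1$ the function $\psi_k$ vanishes on $\{\ell\le a\}$. Hence

$$
\varrho(a)=\frac{\mathbb E_\pi[P_\sigma\psi_k\mid\ell\le a]}{\mathbb E_\pi\psi_k},
$$

which is at most $\varrho(1)$ by Lemma 5. We may therefore assume $a\ge1$.

We next show that $\varrho(a)\le1-c$. If $\varrho(a)>1/2$, then Lemma 6 forces $|s-a|\le C$. Thus $\lambda\ge c$ at points with $\ell(x)=a$. The event $\{N\ge0,\ \|\xi\|^2\ge d/16\}$ has probability at least $1/4$, and on it (11) gives $\Delta\ge c$. So the rejection probability $q$ at these points is at least $c$. Lemma 5 then gives $1-\varrho(a)\ge q\ge c$.

It follows that $1-\varrho(a)\ge e^{-C\varrho(a)}$, and Lemma 6 proves (13). For $\sigma=0$, inequality (13) holds trivially with $s=-\infty$.

**Proof of the theorem.** Let $\mu_0=\pi(\cdot\mid\ell\le1)$, which is $C$-warm by (8). First fix the step sizes, and put $s_t=\log(B\sigma_t/\sqrt d)$. The functions $u_t=1-d\mu_t/d\pi$ satisfy $u_t=P_{\sigma_t}u_{t-1}$, so they are increasing by Lemma 5. Moreover,

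$$
\operatorname{Cov}(\psi_k,u_t)=\mathbb E_\pi\psi_k-\mathbb E\psi_k(x^t),\qquad\operatorname{Cov}(\psi_k,u_0)=\mathbb E_\pi\psi_k\ge ce^{-\nu k}.
$$

Iterate (13). If the step sizes are random, average over them and use Jensen's inequality. This gives

$$
\mathbb E_\pi\psi_k-\mathbb E\psi_k(x^T)\ge c\exp\Big(-\nu k-\frac C{d^2}\sum_{t=1}^T\mathbb E\,e^{-\gamma|s_t-k|}\Big). \tag{14}
$$

The function $P_{\sigma_1}\cdots P_{\sigma_T}\psi_k$ is increasing, so it is smallest at the origin. Hence (14) also holds when $x^0=0$.

For every $s$ we have $\sum_ke^{-\gamma|s-k|}\le C$. So for each $K\ge1$, some $k\le K$ makes the sum in (14) at most $CT/K$. Since $0\le\psi_k\le1$,

$$
\mathrm{TV}(\mu_T,\pi)\ge c\exp\Big(-\nu K-\frac{CT}{d^2K}\Big).
$$

Choosing $K=1+\lfloor\sqrt T/d\rfloor$ proves the theorem. ∎

### A.3 Proof of Theorem 3

The kernel $P$ with increment law $Q$ is reversible, and its Dirichlet form satisfies

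$$
\mathcal E_Q(\psi_k)=\frac12\int Q(dz)\int\min\{\pi(x),\pi(x+z)\}\big(\psi_k(x+z)-\psi_k(x)\big)^2dx .
$$

By rotation invariance, the inner integral depends only on $\|z\|$. Thus $\mathcal E_Q(\psi_k)$ is an average of the spherical forms in Lemma 6, with $\sigma=\|z\|/\sqrt d$. Integrate that lemma over $a\in[k,k+1]$, average over $z$, and sum over $k$. We obtain

$$
\sum_{k\ge1}\frac{\mathcal E_Q(\psi_k)}{\operatorname{Var}(\psi_k)}\le\frac{C_1}{d^2}.
$$

Take $K=\lceil2C_1+\sqrt T/d\rceil$. Some $k\le K$ satisfies

$$
\delta:=\frac{\mathcal E_Q(\psi_k)}{\operatorname{Var}(\psi_k)}\le\frac{C_1}{d^2K}\le\frac12 .
$$

Let $g=\mathbb E_\pi\psi_k-\psi_k$. Since $|g|\le1$ and $g$ has mean zero, $\mu_0=(1+g)\pi$ is a $2$-warm law. We use $|P^Tg|\le1$, followed by Jensen's inequality for the spectral measure of $g$:

$$
2\,\mathrm{TV}(\mu_T,\pi)=\int|P^Tg|\,d\pi\ge\langle g,P^{2T}g\rangle_\pi\ge(1-\delta)^{2T}\operatorname{Var}(\psi_k).
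$$

By (10), the right side is at least $c\exp(-4\delta T-\nu K)$, which is at least $c\exp(-C\sqrt T/d)$. ∎

## B Auxiliary Results

### B.1 Proof of Corollary 1

Let $K$ satisfy the condition in (b), and put $n=\lceil(\Lambda/c_0)\log(2M/\varepsilon)\rceil$. An $M$-warm law has $\chi^2$-divergence at most $M$. By Theorem 1, any $n$ consecutive sweeps of length at least $K$ reduce it to at most

$$
Me^{-c_0n/\Lambda}+\frac\Lambda{c_0}M^2\pi(w>2^K)\le\varepsilon .
$$

Later iterations cannot increase the divergence. This proves (b). It also shows that SRWM needs at most $m(K+n+1)^2$ iterations.

For (a), we bound the tail by the argument of Gromov and Milman [9]. For $a\ge0$ let $p(a)=\pi(w>Re^a)\le1/2$, and set $\delta=2\sqrt\Lambda$. Apply (W.2) to $v=\mathrm{clip}\big((\log(w/R)-a)/\delta\big)$. Since $v$ vanishes on a set of mass at least $1/2$,

$$
\tfrac12\,p(a+\delta)\le\tfrac12\|v\|_\pi^2\le\operatorname{Var}(v)\le\frac{\Lambda\,p(a)}{\delta^2}=\tfrac14\,p(a).
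$$

Hence $p(a)\le2^{-a/\delta}$. We can therefore take

$$
K\le C\big(\log R+\sqrt\Lambda\log(2\Lambda M/\varepsilon)\big)\le C'\big(\log R+\Lambda\log(2M/\varepsilon)\big),
$$

which proves (a).

For (c), Lemma 2 shows that a step of size $\eta_0$ is accepted with probability at least $1/8$ at every point. Run $n_0=\lceil8\log(2/\varepsilon)\rceil$ sweeps, which take $T_0\le m(n_0+1)^2$ iterations. The chain has then moved with probability at least $1-\varepsilon/2$.

A first move at any given iteration contributes a measure with density at most

$$
\phi_\sigma(y-x^0)\,\frac{\pi(y)}{\pi(x^0)}\le(8B)^d\,\frac{\pi(y)}{\pi(x^0)} .
$$

Later iterations preserve this bound. Conditionally on having moved, the law at time $T_0$ is therefore $2T_0M$-warm. Apply the argument for (a) to this law, with accuracy $\varepsilon^2$. Since $\log T_0\le C\log(2M/\varepsilon)$, part (c) follows. ∎

### B.2 Proof of Proposition 1

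Let $\bar P=\mathbb EP_{\sigma_1}$, and let $\bar{\mathcal E}$ be its Dirichlet form. Put $g_t=d\mu_t/d\pi-1$ and $\tau=M^2\pi(w>2^K)$. Apply Lemma 3 with $u_0=\dots=u_K=g_t$, and bound the contribution of $\{w>2^K\}$ by $4\tau$. For a universal $C_2\ge1$, this gives

$$
\|g_t\|_\pi^2\le\|g_t-\bar v\|_\pi^2\le C_2\Lambda\Big(\frac{B^2}p\,\bar{\mathcal E}(g_t)+\tau\Big).
$$

The spectrum of $\bar P$ lies in $[0,1]$, so $\|g_{t+1}\|_\pi^2\le\|g_t\|_\pi^2-\bar{\mathcal E}(g_t)$. Therefore

$$
\|g_{t+1}\|_\pi^2-C_2\Lambda\tau\le\Big(1-\frac p{C_2\Lambda B^2}\Big)\big(\|g_t\|_\pi^2-C_2\Lambda\tau\big).
$$

Iterating from $\|g_0\|_\pi^2\le M$ proves the proposition. ∎

## C Student Distributions and Convex Measures

Both proofs cite weighted Poincaré inequalities stated for smooth functions. They extend to bounded locally Lipschitz functions by truncation and mollification.

### C.1 Proof of Corollary 2

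Take $w=\sqrt{1+\|x\|^2}$ and $f=B\log w$ with $B=d+\nu$. Then $\|\nabla f\|\le B/w$. Concavity of the logarithm gives

$$
f(x+z)+f(x-z)-2f(x)\le B\log\Big(1+\frac{\|z\|^2}{w(x)^2}\Big)\le\frac{B^2\|z\|^2}{d\,w(x)^2},
$$

so (W.1) holds.

The optimal weighted Poincaré constant of $\pi_\nu$ is known for all $d\ge1$ and $\nu>0$ [12]. We use only its consequence

$$
\operatorname{Var}(v)\le\max\{1,4/\nu^2\}\int(1+\|x\|^2)\,\|\nabla v\|^2\,d\pi_\nu .
$$

This is (W.2) with $\Lambda=\max\{1,4/\nu^2\}$.

By (8), $\pi(w>r)\le C_\nu(\sqrt d/r)^\nu$, so $R\le C_\nu\sqrt d$. Corollary 1(a) now gives the bound for SRWM. Proposition 1 gives the same bound with $K=\lceil C_\nu\log(2dM/\varepsilon)\rceil$.

Finally, the ratio of the standard Gaussian density to $\pi_\nu$ is largest at $1+\|x\|^2=B$. By Stirling's formula, its value there is

$$
\frac{2^{-d/2}\,\Gamma(\nu/2)}{\Gamma(B/2)}\;e^{1/2}\Big(\frac Be\Big)^{B/2}\le C_\nu\sqrt d .\qquad\text{∎}
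$$

### C.2 Proof of Corollary 3

Take $w=V$ and $f=(d+\nu)\log V$. Then $\|\nabla f\|\le(d+\nu)/w$, and

$$
f(x+z)+f(x-z)-2f(x)\le\frac{2(d+\nu)\|z\|}{w(x)}\le1+\frac{(d+\nu)^2\|z\|^2}{w(x)^2}.
$$

So (W.1) holds with $B=(d+\nu)\sqrt d$.

To bound the tail, condition on the direction of $x$. Along this ray, the radius $r(a)$ at which $V=a>1$ is a nonnegative, increasing, concave function of $a$. Hence $r(a)/(a-1)$ and $r'(a)$ are nonincreasing.

Apart from a possible atom at $1$, the conditional density of $V$ is proportional to $r(a)^{d-1}r'(a)\,a^{-(d+\nu)}$. This is a nonincreasing multiple of $(a-1)^{d-1}a^{-(d+\nu)}$. So $V$ is stochastically dominated by the reciprocal of a $\mathrm{Beta}(\nu,d)$ variable, and

$$
\pi(V>a)\le C_\nu(d/a)^\nu. \tag{15}
$$

Bobkov and Ledoux [4, Theorem 5.1] proved that every probability density proportional to $V^{-(d+\nu)}$, with $V$ convex and positive, satisfies

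$$
\operatorname{Var}(v)\le C_\nu\int\big(m_0^2+\|x\|^2\big)\|\nabla v\|^2\,d\pi,\qquad m_0=\exp\int\log\|x\|\,d\pi .
$$

Since $\|x\|\le\kappa V$, inequality (15) gives $m_0\le C_\nu\kappa d$. As $V\ge1$, (W.2) holds with $\Lambda=C_\nu\kappa^2d^2$.

By (15), the condition in Corollary 1(b) holds with $K=\lceil C_\nu\log(2\kappa dM/\varepsilon)\rceil$. The number of iterations is at most

$$
CB^2\Lambda K\log(2M/\varepsilon)\le C_\nu\,\kappa^2d^5\log^2(2\kappa dM/\varepsilon).\qquad\text{∎}
$$
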